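\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xs}{x^{\star}}
\newcommand{\xo}{x^{\circ}}

\begin{document}

\title{A Sharp $1/e$ Threshold for Sequential Inference via Clipped Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clipping the likelihood lets a rejection sampler accept any chosen fraction $\alpha$ of its proposals, at the price of a biased Bayes update. We determine how large $\alpha$ can be when such updates are repeated. We assume a well-specified model with positive likelihoods, and that the law of the accepted samples is carried forward without resampling error. For $\alpha\le 1/e$ the filter's cumulative squared prediction error is at most a constant times the information in the data, for every prior and every adaptive design. For $\alpha\le 1/e^2$ it obeys the same sharp Hellinger bound as exact inference. With i.i.d.\ data from a compact family and $\alpha\le1/e$, it merges with the exact posterior in total variation. For $\alpha>1/e$, every acceptance rule that treats weak evidence correctly to first order converges to a false hypothesis, with probability close to one, on some problem with two hypotheses. We also show that two pilot samples per update suffice to choose a safe cutoff.
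\end{abstract}

\section{Introduction}

Rejection sampling is one of the simplest ways to turn samples from a prior into samples from a posterior. The rejection filter of Wiebe, Granade, Kapoor and Svore~\cite{WGKS} pairs it with resampling to perform online inference in very little memory. Its weakness is the acceptance rate, which a single informative observation can make exponentially small in the dimension.

The remedy offered in~\cite{WGKS}, following~\cite{WKGS}, is to clip the likelihood at a cutoff $\kappa_E$. Corollary~1 of~\cite{WGKS} shows that if clipping removes a fraction $\delta$ of the posterior mass, then one update has fidelity at least $1-\delta$. The effect on a whole sequence of experiments is raised there as a question and studied numerically. Later work has found the cost of a single approximate rejection step~\cite{BP}, and has controlled approximate sequential inference in terms of given one-step errors~\cite{WG} or of the distance to the exact posterior~\cite{Ohn}. Analyses of clipped importance weights let the clipping disappear as the sample grows~\cite{Ionides,KM}. All of these guarantees rest on an accurate approximation. A filter that is forced to accept a fixed fraction $\alpha$ of its proposals may instead have $\delta$ close to one.

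We show that such a filter corrects its own errors, provided that $\alpha\le 1/e$. Like the corollary in~\cite{WGKS}, our analysis concerns clipping alone, and so takes resampling to be exact. For well-specified models with positive likelihoods and $\alpha<1/e$, the expected sum of the squared Hellinger errors of all predictions is at most
\[
 \frac{\ln(1/P(\xs))}{\min\{1,\ \ln(1/\alpha)-1\}},
\]
where $P(\xs)$ is the prior mass of the true hypothesis. The constant is optimal, and for continuous priors the numerator is replaced by the mutual information. No smallness of $\delta$ is assumed; we prove that the sum of the $\delta$'s obeys a bound of the same kind. Above $1/e$ the filter can converge to a false hypothesis, and so can every other acceptance rule that handles weak evidence correctly.

We also find the exact worst-case probability that clipping suppresses the truth by a given factor, and show that for $\alpha\le1/e$ the filter merges with the exact posterior in compact i.i.d.\ models. Finally, we examine the suggestion in~\cite{WGKS} that the cutoff be estimated by Monte Carlo. The empirical supremum of the likelihood, which is sound for a fixed target~\cite{CBD}, can fail in a filter even with any subexponentially growing number of pilot samples. Sixteen times the larger of two pilot likelihoods always satisfies a bound like the one above.

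Several of our tools are classical. Bounding prediction error by the growth of the weight on the truth goes back to Solomonoff~\cite{Solomonoff}; see~\cite{Hutter} for the Hellinger form. Wong and Shen~\cite{WS}, in their study of sieve estimators, showed that a log-likelihood ratio truncated at a sufficiently large level still controls Hellinger distance. Our one-step estimate is a sharp form of that principle. We also use Ville's inequality~\cite{Ville}, the exponential martingales of ruin theory~\cite{AA} and Schwartz's approach to consistency~\cite{Schwartz}. To our knowledge, the threshold and its consequences for filtering are new.

\section{Rejection Filtering at a Fixed Acceptance Rate}
\label{sec:method}

We begin with the model. Let $P$ be a prior on a space $X$ of hypotheses and let $\xs$ be the true one. The $k$th experiment returns evidence $E_k$ with distribution $P_k(\cdot|\xs)$. It may be chosen adaptively from the history $H_{k-1}$, which contains all earlier evidence and all random choices made so far. Throughout, likelihoods are strictly positive, although they may be arbitrarily small. We write sums over outcomes; for densities these are integrals.

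Set $L_k(x)=P_k(E_k|x)$. The filter starts from $\rho_0=P$. After seeing $E_k$ it picks a cutoff $\kappa_k>0$, draws proposals from $\rho_{k-1}$, and accepts a proposal $x$ with probability $a_k(x)$. The acceptance rate $A_k$ and the law $\rho_k$ of an accepted sample are given by
\begin{equation}\label{eq:update}
 a_k(x)=\min\Big\{\frac{L_k(x)}{\kappa_k},1\Big\},\qquad
 A_k=\int a_k\dd\rho_{k-1},\qquad
 \mathrm{d}\rho_k=\frac{a_k}{A_k}\dd\rho_{k-1}.
\end{equation}
Exact resampling means that $\rho_k$ itself is the next proposal distribution. Its density with respect to the prior is $W_k(x)=\prod_{j\le k}a_j(x)/A_j$. We write $\pi_k$ for the exact posterior.

As $\kappa_k$ grows, $A_k$ falls continuously from $1$ to $0$, and does so strictly once it is below $1$. For each $\alpha\in(0,1)$ there is therefore a unique cutoff with $A_k=\alpha$. We say that a filter that always uses it \emph{runs at rate $\alpha$}. Our guarantees need only $A_k\le\alpha$. If the cutoff exceeds $\sup_xL_k(x)$ then the update is exact, and lowering the cutoff to that supremum saves samples without changing $\rho_k$.

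The filter predicts the next outcome by $p_k(E)=\int P_k(E|x)\dd\rho_{k-1}(x)$. We measure its errors by
\begin{gather*}
 \tau_k=\frac12\sum_E\big|p_k(E)-P_k(E|\xs)\big|,\qquad
 h_k^2=\sum_E\Big(\sqrt{p_k(E)}-\sqrt{P_k(E|\xs)}\Big)^2,\\
 \delta_k=\frac{1}{p_k(E_k)}\int(L_k-\kappa_k)_+\dd\rho_{k-1}=1-\frac{\kappa_kA_k}{p_k(E_k)}.
\end{gather*}
The last of these is the smallest $\delta$ for which Corollary~1 of~\cite{WGKS} applies to the $k$th update.

\begin{theorem}\label{thm:main}
Suppose that $A_k\le\alpha\le1/e$ for all $k$, and let $\gamma=\min\{1,\ln(1/\alpha)-1\}$. If $\xs$ is drawn from $P$ and $I=\Ex\KL(\pi_T\|P)$ is the mutual information between $\xs$ and $H_T$, then
\begin{equation}\label{eq:main}
 \sum_{k=1}^T\Ex\,\tau_k^2\le4I,\qquad
 \gamma\sum_{k=1}^T\Ex\,h_k^2\le I,\qquad
 \gamma\sum_{k=1}^T\Ex\,\delta_k\le2I .
\end{equation}
For a fixed $\xs$ with positive prior mass, the same bounds hold for all $T$ with $I=\ln(1/P(\xs))$. In this form, for the filter running at rate $\alpha<1/e$, the constant $\gamma$ in the second bound cannot be increased.
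\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The idea is that an exact update changes the log-weight of the truth by $\ln(1/u)$, where $u=p_k(E_k)/L_k(\xs)$ has mean one. The usual proof that this change is nonnegative on average uses only $\ln(1/u)\ge1-u$. The right-hand side never exceeds $1$, so the proof survives if gains are capped at one nat. Clipping at rate $\alpha$ caps them at $\ln(1/\alpha)$.

For $\alpha\le1/e^2$, or about $13.5\%$, we have $\gamma=1$, which is also the best constant for exact inference. The information $I$ is at most the entropy of the prior, and grows like $\frac d2\ln T$ in smooth i.i.d.\ models with $d$ parameters~\cite{CB}. Since $A_k\le p_k(E_k)/\kappa_k$, every cutoff of at least $e\,p_k(E_k)$ is covered, however far it lies below the largest likelihood. Appendix~\ref{app:error} turns from predictions to the distribution $\rho_k$ itself.

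\subsection{Choosing the Cutoff from Samples}

A filter that can only sample from $\rho_{k-1}$ cannot solve $A_k=\alpha$ exactly. Algorithm~\ref{alg:pilot} instead multiplies the largest of a few pilot likelihoods by a safety margin. The threshold reappears as a condition on this margin.

\begin{algorithm}[t]
\caption{Clipped update with a pilot cutoff}\label{alg:pilot}
\begin{algorithmic}
\Require Likelihood $L$ of the evidence, a sampler for $\rho$, number of pilots $m$, margin $M\ge1$, number of attempts $n$.
\Function{PilotUpdate}{$L$, $\rho$, $m$, $M$, $n$}
 \State Draw $x_1,\dots,x_m$ independently from $\rho$
 \State $\kappa\gets M\max_iL(x_i)$
 \For{$j\in1\to n$}
  \State $x\sim\rho$
  \State With probability $\min\{L(x)/\kappa,1\}$, pass $x$ to the resampler
 \EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:pilot}
Let the cutoffs in~\eqref{eq:update} be chosen as in Algorithm~\ref{alg:pilot}.
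\begin{enumerate}
\item[(a)] If $M>e$, $0<\gamma\le1$ and $\gamma<\ln M-1$, then there is an $m$, depending only on $M$ and $\gamma$, for which the first two bounds in~\eqref{eq:main} hold in every model. The choice $m=2$, $M=16$ gives $\gamma=1/6$.
\item[(b)] For $\eta\in(0,1)$, each update has $A_k\ge\eta/(mM)$ with probability at least $1-\eta$.
\item[(c)] Let $1\le M<e$, let the $k$th update use $m_k=e^{o(k)}$ pilots, and let $\epsilon>0$. There is an i.i.d.\ model with two hypotheses, both of positive prior mass, in which $\rho_k(\xs)\to0$ with probability at least $1-\epsilon$.
\end{enumerate}
\end{corollary}

\section{Failure Above the Threshold}
\label{sec:failure}

Our counterexample is a coin with two possible biases,
\begin{equation}\label{eq:coin}
 P(1|\xs)=q,\qquad P(1|\xo)=q^2 .
\end{equation}
The common outcome $0$ is weak evidence against the truth, and divides its odds by $1+q$. The rare outcome $1$ should multiply its odds by $1/q$. However, a sampler that accepts a fraction $\alpha$ of its proposals cannot multiply any probability by more than $1/\alpha$. Take $q=0.1$ and $\alpha=1/2$, and suppose that the truth has little weight. Exact inference raises its log-odds by about $0.144$ per toss on average, while the clipped filter lowers them by about $0.016$.

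This mechanism does not depend on the shape of the acceptance function. Define an \emph{acceptance rule} to be any method, possibly randomized and history-dependent, of choosing functions $a_k:X\to[0,1]$ for use in the last two equations of~\eqref{eq:update}. Write $\operatorname{osc}f=\sup f-\inf f$. We call a rule \emph{faithful} if there is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that in every model
\[
 \operatorname{osc}(\ln L_k)\le\eta\quad\Longrightarrow\quad\operatorname{osc}(\ln a_k-\ln L_k)\le\eta\,\omega(\eta).
\]
A faithful rule follows Bayes' rule to first order when the likelihood is nearly flat. We allow $\omega(\eta)=\infty$ away from zero, so that it may do anything with strong evidence. Clipping at rate $\alpha$ is faithful, and is in fact exact when $\operatorname{osc}(\ln L_k)\le\ln(1/\alpha)$: if any point were clipped, then $a_k$ would exceed $\alpha$ everywhere.

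\begin{theorem}\label{thm:lower}
Let $\alpha>1/e$ and $\epsilon>0$, and fix a faithful rule that always has $A_k\ge\alpha$.
\begin{enumerate}
\item[(a)] There is an i.i.d.\ model with two outcomes and two hypotheses, both of positive prior mass, in which with probability at least $1-\epsilon$ we have $\rho_k(\xs)\to0$ exponentially fast while $\pi_k(\xs)\to1$.
\item[(b)] There is a finite model with a uniform prior and an adaptive design in which the same holds for every choice of $\xs$.
\end{enumerate}
\end{theorem}

Faithfulness cannot be dropped. Consider the Barker-type rule~\cite{Barker} $a_k=L_k/(L_k+\kappa_k)$, tuned so that $A_k=\alpha$. Jensen's inequality gives $\alpha\kappa_k\le(1-\alpha)p_k(E_k)$, so $A_k/a_k(\xs)\le\alpha+(1-\alpha)u$ with $u$ as in Section~\ref{sec:method}. Hence $1/W_k(\xs)$ is a supermartingale, and the truth is never lost for any $\alpha<1$. The price is that this rule scales weak log-likelihoods by $1-\alpha$ to first order.

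\section{Conclusion}

Clipped rejection sampling can be used for many successive updates with no assumption that each is accurate. With exact resampling, what matters is that the truth can gain at least one nat from a decisive observation. This permits acceptance rates up to $1/e$ in every well-specified model with positive likelihoods, and no faithful rule can guarantee learning at a higher rate.

Our positive results do not cover the Gaussian resampler of~\cite{WGKS}, whose error is a separate matter. It would be useful to find resamplers with small memory that satisfy the domination condition of Appendix~\ref{app:time}. We also leave open whether a single pilot sample suffices, and whether the rate in Theorem~\ref{thm:merge}(b) can be improved.

\appendix

\section{Supplemental Analysis}

\subsection{Time-Dependent Models and Inexact Resampling}
\label{app:time}

Theorem~\ref{thm:main} applies to a parameter that follows a known Markov chain. Take $x$ to be the whole trajectory and let $L_k$ depend only on its $k$th state. The marginals of $\rho_k$ are then computed by alternating the transition kernel with the clipped update, and $I$ is the information that the data carry about the trajectory.

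Some resampling error can also be tolerated. Suppose that at step $k$ the law of the accepted samples is replaced by a probability measure that dominates $e^{-\epsilon_k}$ times that law, for constants $\epsilon_k\ge0$. Then $\int W_T\dd P\le\exp(\sum_{k\le T}\epsilon_k)$, and the proof of~\eqref{eq:main} goes through with $I+\sum_{k\le T}\epsilon_k$ in place of $I$.

\subsection{Random Acceptance Rates}

A randomized cutoff may sometimes give a rate above $1/e$. To say how often this can be allowed, define for $\gamma\in[0,1]$ and $u>0$
\[
 \psi_\gamma(u)=1-u+\gamma(1-\sqrt u)^2=(1-\gamma)(1-u)+2\gamma(1-\sqrt u).
\]
Both $1-u$ and $2(1-\sqrt u)$ are at most $\ln(1/u)$, and they are at most $1$ and $2$ respectively. Therefore
\begin{equation}\label{eq:psi}
 \psi_\gamma(u)\le\min\{\ln(1/u),\,1+\gamma\}.
\end{equation}
We call a way of choosing cutoffs \emph{$\gamma$-safe} if, for every $k$,
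\begin{equation}\label{eq:safe}
 \Ex\big[\min\{\ln(1/u),\ln(1/A_k)\}\ \big|\ H_{k-1},E_k\big]\ge\psi_\gamma(u)\qquad\text{for all }u\in(0,1].
\end{equation}
By~\eqref{eq:psi}, the cutoffs in Theorem~\ref{thm:main} are $\gamma$-safe.

\begin{theorem}\label{thm:random}
The first two bounds in~\eqref{eq:main} hold for all $\gamma$-safe cutoffs. Conversely, suppose that the rates $A_k\in(0,1)$ are drawn i.i.d., independently of the evidence, from a law that is not $0$-safe. Then for every $\epsilon>0$ the conclusion of Theorem~\ref{thm:lower}(a) holds for the resulting clipped filter.
\end{theorem}

If $\xi$ is a unit exponential variable then $\Ex\min\{s,\xi\}=1-e^{-s}=\psi_0(e^{-s})$. An i.i.d.\ schedule of rates therefore learns in every model exactly when $\ln(1/A_k)$ dominates $\xi$ in the second-order stochastic sense. The constant rate $1/e$ and a rate uniform on $(0,1)$ both lie on the boundary of this class.

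\section{Error Analysis}
\label{app:error}

Our upper bounds all come from following the weight of the truth. Write $\Ex_k$ for expectation given $H_{k-1}$ and $\xs$, and set
\[
 w_k=\frac{a_k(\xs)}{A_k},\qquad u_k=\frac{p_k(E_k)}{L_k(\xs)},\qquad v_k=(1-\delta_k)u_k=\frac{\kappa_kA_k}{L_k(\xs)},\qquad\Gamma_k=\Ex_k\ln w_k .
\]
Directly from the definitions,
\begin{gather}
 w_k=\min\{1/v_k,1/A_k\}\ge\min\{1/u_k,1/A_k\},\label{eq:w}\\
 \Ex_ku_k=1,\qquad\Ex_k(1-\sqrt{u_k})^2=h_k^2,\qquad\Ex_k(u_k-1)_+=\Ex_k(1-u_k)_+=\tau_k.\label{eq:u}
\end{gather}
The negative part of $\ln w_k$ is at most $u_k$, so $\Gamma_k$ is well defined.

\begin{lemma}\label{lem:step}
For $\gamma$-safe cutoffs, $\Gamma_k\ge\gamma h_k^2$ and $\Gamma_k\ge\tau_k^2/4$. Under the assumptions of Theorem~\ref{thm:main} we also have $\Gamma_k\ge\Ex_k[u_k\delta_k]$ and $\Gamma_k\ge\frac\gamma2\Ex_k\delta_k$.
\end{lemma}

Lemma~\ref{lem:step} says that the truth gains weight on average. We next ask how much it can lose along the way. For exact inference, Ville's inequality~\cite{Ville} states that a nonnegative supermartingale started at $1$ ever reaches $c$ with probability at most $1/c$. It follows that the ratio of posterior to prior at $\xs$ ever falls to $\epsilon$ with probability at most $\epsilon$, a fact used to build confidence sequences in~\cite{WSR}. Clipping changes the exponent.

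\begin{theorem}\label{thm:tail}
Let the filter run at rate $\alpha\in(0,1)$, and let $\lambda$ be the largest solution in $[0,1)$ of $\lambda=1-\alpha^\lambda$. For every $\epsilon\in(0,1)$,
\[
 \sup\ \Pr\Big(\inf_kW_k(\xs)\le\epsilon\Big)=\epsilon^\lambda ,
\]
where the supremum is over priors, sequences of experiments and true hypotheses.
\end{theorem}

The exponent $\lambda$ is the survival probability of a Poisson branching process with mean $\ln(1/\alpha)$. It is about $0.99$ at $\alpha=0.01$, about $0.86$ at $\alpha=0.1$, and zero for $\alpha\ge1/e$. In particular, for $\alpha<1/e$ the sets $\{x:W_k(x)>\epsilon^{1/\lambda}\}$ contain the truth at all times with probability at least $1-\epsilon$.

We cannot expect $\rho_k$ to approach $\pi_k$ for every design, since one decisive experiment might be followed only by uninformative ones. We therefore repeat a single experiment, and give the hypotheses the metric
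\[
 \Delta(x,x')=\sup_E\big|\ln P(E|x)-\ln P(E|x')\big|.
\]
Hypotheses with equal likelihoods are identified. Let $h(x,x')$ be the Hellinger distance between $P(\cdot|x)$ and $P(\cdot|x')$, normalized as for $h_k$.

\begin{theorem}\label{thm:merge}
Suppose that the evidence is i.i.d., that $\Delta$ is finite and makes $X$ compact, and that $A_k\le\alpha\le1/e$ for all $k$.
\begin{enumerate}
\item[(a)] For every $\xs$ in the support of $P$, $\TV(\rho_T,\pi_T)\to0$ almost surely.
\item[(b)] Suppose also that $\alpha<1/e$, that $\Delta\le\Lambda h$, and that every $\Delta$-ball of radius $1/T$ has prior mass at least $e^{1-R}$. If $\xs$ is drawn from $P$, then
\[
 \Ex\TV(\rho_T,\pi_T)^2\le C_\alpha\frac{\Lambda R^{3/2}}{\sqrt T},
\]
where $C_\alpha$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

The model in Theorem~\ref{thm:lower}(a) is compact in this sense, so $1/e$ is also the exact threshold for part~(a). As an example of part~(b), let each observation be one toss of each of $d$ coins, with biases uniform on $[1/4,3/4]^d$. Exact rejection sampling accepts at most a fraction $(2/3)^d$ of its first proposals. Here $\Delta(x,x')\le4\|x-x'\|_1$ and $h(x,x')^2\ge2(1-e^{-\|x-x'\|_2^2/2})$, so $\Lambda=O(d)$ and $R=O(d\ln(2dT))$. A filter that accepts a third of its proposals at every step is thus close to the exact posterior after polynomially many updates.

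\section{Proofs of Theorems}
\label{app:proofs}

Throughout this appendix $g=\ln(1/\alpha)$, and in the examples $z_k=\rho_k(\xs)$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We drop the index $k$ from $u,v,w,\delta$ and $\tau$. Condition first on $E_k$ as well, which fixes $u$. The randomness in the cutoff is independent of $\xs$ given $H_{k-1}$ and $E_k$. If $u\le1$, then~\eqref{eq:w} and~\eqref{eq:safe} show that the conditional mean of $\ln w$ is at least $\psi_\gamma(u)$. If $u>1$, then $\ln w\ge\ln(1/u)\ge\psi_\gamma(u)$, because $A_k\le1$. Averaging over $E_k$ and using~\eqref{eq:u} gives $\Gamma_k\ge\Ex_k\psi_\gamma(u)=\gamma h_k^2$.

Let $f(t)=t-\ln(1+t)$. In both cases the conditional mean of $\ln w$ is also at least $1-u+f((u-1)_+)$. Since $f$ is convex and $\tau\le1$,
\[
 \Gamma_k\ge f(\tau)=\int_0^\tau\frac{t}{1+t}\dd t\ge\frac{\tau^2}4 .
\]

Under the assumptions of Theorem~\ref{thm:main} we have $\ln(1/A_k)\ge1+\gamma$. The equality in~\eqref{eq:w}, together with~\eqref{eq:psi}, then gives $\ln w\ge\psi_\gamma(v)$. As $1-v=1-u+u\delta$,
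\[
 \Gamma_k\ge\Ex_k[u\delta]+\gamma\,\Ex_k(1-\sqrt v)^2 .
\]
This proves the third claim. Finally, $1\le2(1-\sqrt v)^2+2v$, and multiplying by $\delta\le1$ gives $\delta\le2(1-\sqrt v)^2+2u\delta$. The fourth claim follows because $\gamma\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), use the coin~\eqref{eq:coin}. Put $\eta=\ln(1+q)$ and $\eta'=(1-\omega(\eta))\eta$, with $q$ small enough that $\eta'>0$. On outcome $1$ we have $z_k\le z_{k-1}/\alpha$, since $a_k\le1$ and $A_k\ge\alpha$. On outcome $0$, faithfulness gives $a_k(x)\ge e^{\eta'}a_k(\xs)$ for $x\ne\xs$. By convexity of the exponential,
\[
 z_k\le\frac{z_{k-1}}{z_{k-1}+(1-z_{k-1})e^{\eta'}}\le z_{k-1}e^{-(1-z_{k-1})\eta'} .
\]
Let $S_k$ be the random walk from $0$ that moves by $g$ on outcome $1$ and by $-(1-q)\eta'$ on outcome $0$. We have shown that
\begin{equation}\label{eq:walk}
 z_k\le z_0e^{S_k}\qquad\text{provided that }z_0,\dots,z_{k-1}\le q .
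\end{equation}
The steps of $S$ are i.i.d.\ with mean
\begin{equation}\label{eq:drift}
 \mu=qg-(1-q)^2\eta'=q\,(g-1+o(1))\qquad(q\to0).
\end{equation}
Since $g<1$, we may fix $q$ with $\mu<0$. Then $\sup_kS_k$ is almost surely finite, and its law does not depend on $z_0$. For all sufficiently small $z_0$, the event $\sup_kS_k\le\ln(q/z_0)$ has probability at least $1-\epsilon/2$. On this event~\eqref{eq:walk} holds for all $k$ by induction, and $z_k\to0$ exponentially because $S_k/k\to\mu$. The exact log-odds have i.i.d.\ increments with positive mean, so $\pi_k(\xs)\to1$.

For (b), take $N$ equally likely hypotheses. The first experiment returns a label $c$, which equals $\xs$ with probability $1-\epsilon/2$ and is otherwise uniform on the other labels. Every later experiment returns $1$ with probability $q$ if the hypothesis is $c$, and with probability $q^2$ if it is not. After the first update $z_1\le1/(\alpha N)$. When $c=\xs$ the argument above applies from then on, and it remains to take $N$ large.
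\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\sum_{k\le T}\Ex\,\Gamma_k=\Ex\ln W_T(\xs)$. By Lemma~\ref{lem:step}, it suffices to bound this by $I$. If $\xs$ is fixed, then $W_T(\xs)P(\xs)\le\int W_T\dd P=1$. If $\xs$ is drawn from $P$, let $B_T=\mathrm{d}\pi_T/\mathrm{d}P$. Given $H_T$, the law of $\xs$ is $\pi_T$, so
\[
 \Ex\big[W_T(\xs)/B_T(\xs)\ \big|\ H_T\big]=\int W_T\dd P=1 .
\]
Jensen's inequality gives $\Ex\ln W_T(\xs)\le\Ex\ln B_T(\xs)=I$. This proves~\eqref{eq:main}.

For optimality when $1<g\le2$, use the coin~\eqref{eq:coin} with $q$ small and $z_0<q^2$. The filter is exact on outcome $0$, so~\eqref{eq:walk} and~\eqref{eq:drift} hold with $\eta'=\eta$, and now $\mu>0$. Let $\sigma$ be the first $k$ with $z_k>q^2$. Either $\Ex\sigma=\infty$, or Wald's identity gives $\mu\,\Ex\sigma=\Ex S_\sigma\ge\ln(q^2/z_0)$. For $k\le\sigma$ we have $p_k(1)\le2q^2$, and hence $h_k^2\ge(\sqrt q-\sqrt2\,q)^2$. Therefore
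\[
 \liminf_{z_0\to0}\frac{\sum_{k\ge1}\Ex h_k^2}{\ln(1/z_0)}\ge\frac{(\sqrt q-\sqrt2\,q)^2}{\mu},
\]
and the right-hand side tends to $1/(g-1)$ as $q\to0$.

When $g>2$, exchange the two biases, so that the truth has bias $q^2$. Then $z_k\le(1+q)z_{k-1}$ on both outcomes, so $z_k\le q$ for all $k\le q^{-1}\ln(q/z_0)$. During that time $h_k^2\ge(\sqrt{q(1-q)}-q)^2$. The same lower limit is thus at least $1-o(1)$ as $q\to0$. This last argument also applies to exact inference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The first claim follows from Lemma~\ref{lem:step} and the bound $\Ex\ln W_T(\xs)\le I$ just proved, which holds for any cutoffs.

For the converse, let $G_k=\ln(1/A_k)$ and choose $s>0$ with $\Ex\min\{s,G_1\}<1-e^{-s}$. Take $P(1|\xs)=q$ and $P(1|\xo)=qe^{-s}$. On outcome $1$ we have $a_k(\xs)\le e^sa_k(\xo)$, so $\ln w_k\le\min\{s,G_k\}$. On outcome $0$ the log-likelihood favors $\xo$ by $\eta=q(1-e^{-s})+O(q^2)$, so $w_k\le1$. If also $G_k\ge\eta$ then the update is exact, and $\ln w_k\le-(1-z_{k-1})\eta$. Thus~\eqref{eq:walk} holds for a walk with i.i.d.\ steps of mean
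\[
 q\,\Ex\min\{s,G_1\}-(1-q)^2\eta\Pr(G_1\ge\eta)=q\big(\Ex\min\{s,G_1\}-1+e^{-s}+o(1)\big).
\]
Here we used $G_1>0$. The mean is negative for small $q$, and we conclude as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pilot}]
Fix the history and the evidence, and abbreviate $\rho=\rho_{k-1}$, $L=L_k$ and $b=1/M$. By the quantile transform there are independent uniform variables $V_i$ with
\[
 \rho\{x:L(x)>L(x_i)\}\le V_i\le\rho\{x:L(x)\ge L(x_i)\}.
\]
Let $V=\min_iV_i$. A proposal is accepted with probability at most $b$ if its likelihood is at most the pilot maximum, and with probability at least $b$ if its likelihood is at least that maximum. Hence
\[
 bV\le A_k\le\bar A:=b+(1-b)V .
\]
Part (b) follows from $\Pr(V<\eta/m)\le\eta$.

For (a), by Theorem~\ref{thm:random} it suffices to verify~\eqref{eq:safe} for $\bar A$. Its distribution function $F$ vanishes below $b$ and equals $1-((1-a)/(1-b))^m$ for $a\in[b,1]$. With $F_\gamma(a)=(1-\gamma)a+\gamma\sqrt a$,
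\begin{equation}\label{eq:cross}
 \Ex\min\{\ln(1/u),\ln(1/\bar A)\}-\psi_\gamma(u)=\int_u^1\frac{F(a)-F_\gamma(a)}a\dd a .
\end{equation}
For $a=y^2\in[b,1)$, the ratio $(1-F(a))/(1-F_\gamma(a))$ is a constant multiple of
\[
 (1-y^2)^{m-1}\frac{1+y}{1+(1-\gamma)y}.
\]
Its logarithmic derivative in $y$ is at most $\gamma-2(m-1)y$. If $2(m-1)\ge\gamma\sqrt M$, the ratio is therefore nonincreasing. Since $F<F_\gamma$ below $b$, the integrand in~\eqref{eq:cross} is nonpositive up to some point and nonnegative after it. The integral is then nonnegative for every $u$ as soon as it is nonnegative in the limit $u\to0$. So the cutoffs are $\gamma$-safe whenever
\[
 2(m-1)\ge\gamma\sqrt M\qquad\text{and}\qquad\Ex\ln(1/\bar A)\ge1+\gamma .
\]
Both conditions hold for large $m$, because $\Ex\ln(1/\bar A)\to\ln M$. For $m=2$, $b=1/16$ and $\gamma=1/6$ the first is clear, and
\[
 \Ex\ln(1/\bar A)=\frac2{(1-b)^2}\Big(\frac34-b+b\ln b-\frac{b^2}2\ln b+\frac{b^2}4\Big)>1.18>\frac76 .
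\]

For (c), use the coin~\eqref{eq:coin} and first consider the filter with cutoff $ML_k(\xo)$. It divides the odds of $\xs$ by $1+q$ on outcome $0$, and multiplies them by at most $M$ on outcome $1$. Its mass on $\xs$ is thus at most $z_0e^{S_k}/(1-z_0)$, where $S$ is a walk with mean step $q\ln M-(1-q)\ln(1+q)$. Fix $q$ so that this mean is negative. The pilot filter agrees with this one until some pilot equals $\xs$. Given all the evidence, that ever happens with probability at most
\[
 \min\Big\{1,\ \frac{z_0}{1-z_0}\sum_{k\ge1}m_ke^{S_{k-1}}\Big\}.
\]
The series converges almost surely and does not depend on $z_0$. By dominated convergence, the expectation of this bound tends to $0$ with $z_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Concavity gives $u^\lambda\le1-\lambda+\lambda u$, and $\alpha^\lambda=1-\lambda$ by definition. By~\eqref{eq:w},
\[
 w_k^{-\lambda}\le\max\{u_k,\alpha\}^\lambda\le1-\lambda+\lambda u_k .
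\]
So $W_k(\xs)^{-\lambda}$ is a nonnegative supermartingale started at $1$, and Ville's inequality gives the upper bound.

For the lower bound, use the coin~\eqref{eq:coin} with $2q\le\alpha$ and $\ln(1+q)\le g$. Suppose that $z_{k-1}\le q$. On outcome $1$ the cutoff $q$ would give a rate of at most $2q\le\alpha$. Hence $\kappa_k\le q$ and $w_k=1/\alpha$. On outcome $0$ the update is exact, and $w_k=1/(1+q(1-z_{k-1}))$. Since $z_k\le z_0\alpha^{-k}$, for each fixed $k$ and each sequence of outcomes we get $\ln W_k(\xs)\to S_k$ as $z_0\to0$. Here $S$ moves by $g$ on outcome $1$ and by $-\ln(1+q)$ on outcome $0$. The supremum in the theorem is therefore at least
\[
 r_q=\Pr(S_k<\ln\epsilon\text{ for some }k).
\]
Fix $\lambda'>\lambda$. The function $t\mapsto\alpha^t-1+t$ is strictly convex with largest zero $\lambda$, so it is positive at $\lambda'$. Hence, for small $q$,
\[
 \Ex e^{-\lambda'S_1}=1+q(\alpha^{\lambda'}-1+\lambda')+O(q^2)>1 .
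\]
Stop the submartingale $e^{-\lambda'S_k}$ when $S$ leaves $[\ln\epsilon,K]$, which it does almost surely. The stopped process is bounded, so $1\le r_q((1+q)/\epsilon)^{\lambda'}+e^{-\lambda'K}$. Now let $K\to\infty$, then $q\to0$, and then $\lambda'\downarrow\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
Let $B$ be the diameter of $X$, and define
\[
 \ell_T(x)=\sum_{k\le T}\ln\frac{L_k(x)}{L_k(\xs)},\qquad
 C_T(x)=\sum_{k\le T}\Big(\ln\frac{L_k(x)}{\kappa_k}\Big)_+ .
\]
The densities of $\pi_T$ and $\rho_T$ with respect to $P$ are proportional to $e^{\ell_T}$ and $e^{\ell_T-C_T}$. Let $N_T$ count the steps $k\le T$ at which the truth is clipped, meaning that $L_k(\xs)>\kappa_k$. Each term of $\ell_T$, each term of $C_T$ and each function $\ln a_k$ is $1$-Lipschitz for $\Delta$. In particular $|\ln w_k|\le B$. Since $A_k<1$ forces $\kappa_k>\inf L_k$, each term of $C_T$ is at most $B$. Writing $U_r$ for the closed ball of radius $r$ about $\xs$, we also have
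\begin{equation}\label{eq:ball}
 1=\int W_T\dd P\ge P(U_r)\,e^{-rT}\,W_T(\xs).
\end{equation}

\emph{Part (a).} We first show that the truth is rarely clipped. By~\eqref{eq:ball}, $\limsup_TT^{-1}\ln W_T(\xs)\le0$. The strong law for bounded martingale differences and $\Gamma_k\ge0$ then give $T^{-1}\sum_{k\le T}\Gamma_k\to0$ almost surely. If the truth is clipped then $v_k<A_k\le\alpha$, so $1-\alpha\le(1-u_k)_++u_k\delta_k$. By Lemma~\ref{lem:step}, the conditional probability of this event is at most
\[
 \frac{\tau_k+\Ex_k[u_k\delta_k]}{1-\alpha}\le\frac{2\sqrt{\Gamma_k}+\Gamma_k}{1-\alpha}.
\]
The averages of these bounds tend to zero by the Cauchy--Schwarz inequality. A second use of the strong law gives $N_T=o(T)$, and so $C_T(\xs)\le BN_T=o(T)$ almost surely.

Next we show that both measures concentrate. The functions $\ell_T/T$ are $1$-Lipschitz. Almost surely they converge on a countable dense set, and hence uniformly, to $-\KL(P(\cdot|\xs)\|P(\cdot|x))$. This limit is continuous and negative away from $\xs$. For each $r>0$ there is thus a $c>0$ such that eventually $\ell_T\le-2cT$ outside $U_r$. On $U_c$ we have $\ell_T-C_T\ge-C_T(\xs)-cT$. Eventually, therefore,
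\[
 \rho_T(X\setminus U_r)\le\frac{e^{-cT+C_T(\xs)}}{P(U_c)},
\]
which tends to zero. The same argument without $C_T$ gives $\pi_T(X\setminus U_r)\to0$.

Finally, if some point of $U_{1/4}$ is clipped at step $k$, then $a_k\ge e^{-1/2}$ throughout $U_{1/4}$. This contradicts $A_k\le1/e$ once $\rho_{k-1}(U_{1/4})>e^{-1/2}$. So no point of $U_{1/4}$ is clipped after some finite random time $K$, and $C_T$ is $K$-Lipschitz there for all $T$. For $r\le1/4$, the measures $\rho_T$ and $\pi_T$ conditioned on $U_r$ have a density ratio between $e^{-2Kr}$ and $e^{2Kr}$. Hence $\limsup_T\TV(\rho_T,\pi_T)\le2Kr$, and we let $r\to0$.

\emph{Part (b).} The argument for~\eqref{eq:ball} applies with any center. Taking $r=1/T$ gives $\ln W_T\le R$ everywhere on $X$. Note that $R\ge1$.

We first bound $N_T$. Let $\lambda>0$ be as in Theorem~\ref{thm:tail} and put $\theta=\lambda/2$. Strict convexity gives $\alpha^\theta<1-\theta$, so $c=\ln((1-\theta)/\alpha^\theta)$ is positive. If the truth is clipped at step $k$, then $e^cw_k^{-\theta}\le e^c\alpha^\theta=1-\theta$. Otherwise $w_k^{-\theta}=v_k^\theta\le u_k^\theta$. Both bounds are at most $1-\theta+\theta u_k$, so $e^{cN_T}W_T(\xs)^{-\theta}$ is a supermartingale. Hence $\Ex e^{cN_T}\le e^{\theta R}$, and $\Pr(cN_T\ge\theta R+s)\le e^{-s}$ for $s\ge0$. It follows that
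\begin{equation}\label{eq:N}
 (\Ex N_T^2)^{1/2}\le(\theta R+\sqrt2)/c\le3R/c .
\end{equation}

Now draw $x$ from $\rho_T$, independently of $\xs$ given $H_T$. Since $\mathrm{d}\rho_T/\mathrm{d}\pi_T$ is proportional to $e^{-C_T}$, and $\xs$ has law $\pi_T$ given $H_T$,
\[
 J:=\Ex\big[\KL(\pi_T\|\rho_T)+\KL(\rho_T\|\pi_T)\big]=\Ex\big[C_T(\xs)-C_T(x)\big].
\]
Only steps at which the truth is clipped can contribute positively to the last difference, and each contributes at most $\Delta(x,\xs)$. By~\eqref{eq:N} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:J}
 J\le\Ex[N_T\Delta(x,\xs)]\le\beta\,\big(\Ex\,h(x,\xs)^2\big)^{1/2},\qquad\beta=3\Lambda R/c .
\end{equation}

For fixed hypotheses $x'$ and $\xs$ we have $\Ex e^{\ell_T(x')/2}=(1-h(x',\xs)^2/2)^T\le e^{-Th(x',\xs)^2/2}$. Integrating over both with respect to $P$ gives
\[
 \Ex\left[\frac{\exp\big(\ell_T(x)/2+Th(x,\xs)^2/2\big)}{W_T(x)}\right]\le1 .
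\]
Apply Jensen's inequality and substitute $\ell_T(x)=\ln W_T(x)-\ln W_T(\xs)+C_T(x)-C_T(\xs)$. The result is
\[
 T\,\Ex\,h(x,\xs)^2\le\Ex\ln W_T(x)+\Ex\ln W_T(\xs)+J\le2R+J .
\]
Together with~\eqref{eq:J} this gives $J^2\le\beta^2(2R+J)/T$, and so $J\le\beta\sqrt{2R/T}+\beta^2/T$. If $\beta\sqrt{R/T}\le1$, then $J\le3\beta\sqrt{R/T}$, and Pinsker's inequality gives $\Ex\TV(\rho_T,\pi_T)^2\le J/4\le\beta\sqrt{R/T}$. If $\beta\sqrt{R/T}>1$, the same bound is trivial. We may therefore take $C_\alpha=3/c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{WGKS} N.~Wiebe, C.~Granade, A.~Kapoor and K.~M. Svore. Approximate Bayesian inference via rejection filtering. arXiv:1511.06458, 2015.

\bibitem{WKGS} N.~Wiebe, A.~Kapoor, C.~Granade and K.~M. Svore. Quantum inspired training for Boltzmann machines. arXiv:1507.02642, 2015.

\bibitem{BP} A.~Block and Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In \emph{Conference on Learning Theory}, 2023.

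\bibitem{WG} L.~Wang and A.~A. Gorodetsky. A global Lipschitz stability perspective for understanding approximate approaches in Bayesian sequential learning. arXiv:2507.20379, 2025.

\bibitem{Ohn} I.~Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

\bibitem{Ionides} E.~L. Ionides. Truncated importance sampling. \emph{Journal of Computational and Graphical Statistics}, 17:295--311, 2008.

\bibitem{KM} E.~Koblents and J.~M\'iguez. A population Monte Carlo scheme with transformed weights and its application to stochastic kinetic models. \emph{Statistics and Computing}, 25:407--425, 2015.

\bibitem{CBD} B.~S. Caffo, J.~G. Booth and A.~C. Davison. Empirical supremum rejection sampling. \emph{Biometrika}, 89:745--754, 2002.

\bibitem{Solomonoff} R.~J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. \emph{IEEE Transactions on Information Theory}, 24:422--432, 1978.

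\bibitem{Hutter} M.~Hutter. On universal prediction and Bayesian confirmation. \emph{Theoretical Computer Science}, 384:33--48, 2007.

\bibitem{WS} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23:339--362, 1995.

\bibitem{Ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{AA} S.~Asmussen and H.~Albrecher. \emph{Ruin Probabilities}. World Scientific, second edition, 2010.

\bibitem{Schwartz} L.~Schwartz. On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:10--26, 1965.

\bibitem{CB} B.~S. Clarke and A.~R. Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Transactions on Information Theory}, 36:453--471, 1990.

\bibitem{Barker} A.~A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Australian Journal of Physics}, 18:119--133, 1965.

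\bibitem{WSR} I.~Waudby-Smith and A.~Ramdas. Confidence sequences for sampling without replacement. In \emph{Advances in Neural Information Processing Systems}, 2020.

\end{thebibliography}

\end{document}
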